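\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\real}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\out}{\mathrm{out}}

\begin{document}

\title{\Large The Space Complexity of Exact Fr\'echet Range Searching}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how much space is needed to store $n$ polygonal curves of $m$ vertices in $\real^d$ so that, given a radius $r$ and a curve of $k\le m$ vertices, the stored curves within Fr\'echet distance $r$ can be reported exactly. Let $\theta=3$ for $d=2$ and $\theta=2d$ for $d\ge3$. For fixed $d$, $k$ and $\eps>0$, we achieve logarithmic query time, plus the output size, with $O(n^{\theta+\eps}m^{O(dk)})$ space. The previous exponent of both $n$ and $m$ was $O(d^4k^2\log(dk))$. For fixed $k\ge13$ and $2dk\le m\le 2^{n^{o(1)}}$, we prove that a pointer machine with polylogarithmic query time needs $n^{\theta-o(1)}m^{\Omega(dk)}$ space. Even query time $o(n)$ needs $n^{1-o(1)}m^{\Omega(dk)}$ space. The previous lower bound was roughly quadratic in $n$ and did not grow with $m$. We also treat growing $k$ in the idempotent semigroup model. If $k\ge13$, $m\ge(k\log n)^C$ and $k\log m\le Q\le n^{1/C}$ for a suitable $C=C(d)$, then the optimal space for query cost $Q$ is $m^{\Theta(dk)}n^{\Theta(d+dk/\log Q)}$.
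\end{abstract}

\section{Introduction.}

A basic operation on a collection of trajectories is to list those that resemble a given one. Cheng and Huang~\cite{CH24} showed that, under the Fr\'echet distance, this can be done exactly and in logarithmic time in any dimension. They view the query as one point of a high-dimensional space and locate it among algebraic surfaces. The exponent in their space bound grows with the dimension and with the length of the query, while the exponent in the known lower bound is two~\cite{AD18}. We determine the right exponent for the number of curves exactly, and the right exponent for their size up to a constant factor.

Let $\mathbb{X}^d_m$ be the set of polygonal curves in $\real^d$ with $m\ge2$ vertices. Consecutive vertices are assumed to be distinct. A curve with fewer vertices is regarded as a member of $\mathbb{X}^d_m$ by subdividing an edge. A \emph{matching} of two curves is a pair of continuous traversals, one of each curve, that run from start to end during the same time interval without backing up. The \emph{Fr\'echet distance} $d_F$ is the minimum, over all matchings, of the largest Euclidean distance between the two moving points.

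The input is a list of $n\ge2$ curves in $\mathbb{X}^d_m$, where $d\ge2$. A query is a pair $(\sigma,r)$ with $\sigma\in\mathbb{X}^d_k$, $k\le m$ and $r\ge0$. It reports the input curves $\tau$ with $d_F(\sigma,\tau)\le r$, and $\out$ denotes their number. Logarithms are binary, $[k]=\{1,\dots,k\}$, and
\[
\theta=3\ \text{ if } d=2,\qquad\qquad \theta=2d\ \text{ if } d\ge3 .
\]
Constants hidden in exponents such as $O(dk)$ and $\Omega(dk)$ are absolute. A subscript, as in $O_d(1)$, indicates dependence on $d$.

\subsection{Previous work.}

\noindent{\bf Range searching.}
Afshani and Driemel~\cite{AD18} reduced the decision procedure of Alt and Godau~\cite{AG95} to simple geometric predicates. For $d=2$, $k=\log^{O(1)}n$, and a radius known in advance, they obtained $O(\sqrt n\log^{O(m^2)}n)$ query time with $O(n(\log\log n)^{O(m^2)})$ space. Cheng and Huang~\cite{CH24} expressed the predicates by polynomials, linearized them, and applied point location among hyperplanes~\cite{EHKS20}. Their structure works for every $d$ and accepts the radius at query time. It has size $O(kmn)^{O(d^4k^2\log(dk))}$ and query time $O((dk)^{O(1)}\log(kmn)+\out)$. See~\cite{BCDH} for the same approach under other distance measures.

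\vspace{6pt}
\noindent{\bf Nearest neighbor.}
Cheng and Huang~\cite{CH24} also answer exact nearest neighbor queries in logarithmic time, using $O(kmn)^{\mathrm{poly}(d,k)}$ space.

\vspace{6pt}
\noindent{\bf Lower bounds.}
Afshani and Driemel~\cite{AD18} proved that a pointer machine with query time $Q+O(\out)$ needs $\Omega((n/Q)^2)$ space, times a polylogarithmic factor whose exponent grows with $k$. Assuming the orthogonal vectors hypothesis, Bringmann et al.~\cite{BDNP22} ruled out polynomial preprocessing together with strongly sublinear query time for near neighbor search when $1\ll k\ll\log n$ and $m=kn^{\Theta(1/k)}$. Their result holds even for approximate queries.

\vspace{6pt}
\noindent{\bf Techniques that we borrow.}
Multilevel structures were applied to curves in~\cite{AD18}, which also uses the corners of lenses to simplify planar predicates. The principle that a multilevel structure is governed by the number of parameters in a single test is used by Agarwal et al.~\cite{AAEKS22}. Our lower bounds follow the framework of Chazelle and Rosenberg~\cite{Cha90,CR96}. Within that framework, random sets and wildcard patterns were used by Afshani and Nielsen~\cite{AN16}, and graphs of polynomials by Afshani and Cheng~\cite{AC21}. Concatenating gadgets is standard in Fr\'echet lower bounds~\cite{Bri14}. The idea of letting a few query vertices select a letter from a large alphabet appears in~\cite{BDNP22}.

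\subsection{Our results.}

We show that the inequality $d_F(\sigma,\tau)\le r$ can be decided by tests that each depend on only $\theta$ real parameters of the query. A positive answer can be certified by tests on $O(k)$ pairs of query vertices. We then construct curves that make use of all $\theta$ parameters and of $\Omega(dk)$ further, independent choices.

\vspace{6pt}
\emph{Range searching and nearest neighbor.}
For fixed $d$, $k$ and $\eps>0$, we obtain a structure of size $O(n^{\theta+\eps}m^{O(dk)})$ with query time $O(\log(nm)+\out)$. It finds an exact nearest neighbor in $O(\log^2(nm))$ time (Theorem~\ref{thm:upper}). The exponent of $n$ does not depend on $k$. In contrast to~\cite{CH24}, the constant in the query time is not polynomial in $d$ and $k$.

\vspace{6pt}
\emph{Lower bound.}
Fix $d$ and $k\ge13$, and let $m\ge2dk$. If $Q+\log m$ is at most a small constant times $n$, then a pointer machine with query time $Q+O(\out)$ needs space
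\[
\Omega\Bigl(\bigl(n+n^{\theta}/Q^{9d^2}\bigr)\cdot m^{\Omega(dk)}\big/\log^{O(dk)}n\Bigr)
\]
(Theorem~\ref{thm:lower}). No complexity hypothesis is used. For $d\ge3$, the bound holds even when the radius is known in advance.

\vspace{6pt}
\emph{Long query curves.}
When $k$ grows, we count the precomputed subsets of the input that are needed if every answer must be a union of $Q$ of them. For $k\ge13$, $m\ge(k\log n)^{C}$ and $k\log m\le Q\le n^{1/C}$, where $C$ depends only on $d$, this number is
\[
m^{\Theta(dk)}\cdot n^{\Theta(d+dk/\log Q)}
\]
(Theorem~\ref{thm:tradeoff}). In this model and range, the exponent of $n$ can be $O(d)$ exactly when $Q=2^{\Omega(k)}$.

\vspace{6pt}
In summary, the two size parameters behave differently. For fixed $k\ge13$ and fast reporting, the optimal exponent of $n$ is $3,6,8,10,\dots$ in dimensions $2,3,4,5,\dots$. The exponent of $m$ is proportional to $dk$, and this price is already due for improving on a linear scan.

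\section{Background results.}\label{sec:pre}

Our algorithms use a real RAM that can find the roots of polynomials of bounded degree. We need two results from algebraic geometry. Let $Z(g)$ be the real zero set of a polynomial $g$.

\begin{theorem}[\cite{War68,BPR06}]\label{thm:warren}
If $g$ is a nonzero polynomial of degree at most $E\ge1$ in $\omega$ variables, then $\real^\omega\setminus Z(g)$ has at most $6(2E)^\omega$ connected components. For fixed $\omega$, quantifier-free descriptions of the components, of size and degree $E^{O(1)}$, can be computed in $E^{O(1)}$ time.
\end{theorem}

\begin{theorem}[\cite{Gut15,AAEZ21}]\label{thm:guth}
Fix $D$ and $\Delta$. For any list of $N$ nonzero polynomials of degree at most $\Delta$ in $D$ variables and any $E\ge1$, there is a nonzero polynomial $g$ of degree at most $E$ such that each component of $\real^D\setminus Z(g)$ meets the zero sets of $O(N/E)$ members of the list. For fixed $E$, such a $g$ can be computed in $O(N)$ expected time.
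\end{theorem}

The list may have repetitions: multiplying its members by generic linear polynomials turns their zero sets into distinct hypersurfaces.

\vspace{6pt}
\noindent{\bf Generic queries.}
A query is a point of $\real^{dk+1}$. We perturb it symbolically~\cite{Yap90}, adding $\eta_0$ to $r$ and $\eta_1,\dots,\eta_{dk}$ to the coordinates of $\sigma$, where $1\gg\eta_0\gg\eta_1\gg\dots\gg\eta_{dk}>0$. Every Fr\'echet distance changes by less than $\eta_0$, so the answer stays the same. The sign of a nonzero polynomial at the perturbed point is the sign of its lexicographically first nonzero Taylor coefficient. For any finite set of polynomials, these signs are realized by actual positive values of the $\eta_i$. We may therefore assume that the query is \emph{generic}, which means that $r>0$ and that the query avoids finitely many lower-dimensional semialgebraic sets determined by the input and the data structure.

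\vspace{6pt}
\noindent{\bf Lower bound models.}
A \emph{pointer machine} structure~\cite{Cha90} is a directed graph of out-degree at most two with a source node. Each node holds at most one input curve. A query explores the graph from the source and must visit a node holding each curve that it reports. The space $S$ is the number of nodes, and the query time is the number of visited nodes. All other computation is free.

An \emph{idempotent semigroup} structure~\cite{Cha89} is a family of $S$ subsets of the input. It has query cost $Q$ if every answer is a union of at most $Q$ of them. For example, storing the largest weight in each subset allows one to find the heaviest curve in a range.

Call a finite set $\mathcal Z$ of queries a \emph{$(c,\beta,o)$-family} if each query reports at least $o$ curves, and any $c$ input curves are reported together by at most $\beta$ of the queries. The following counting argument is a form of the one in~\cite{Cha90,CR96}. We prove it because $c$ will not be a constant.

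\begin{lemma}\label{lem:count}
Let $\mathcal Z$ be a $(c,\beta,o)$-family and let $\alpha\ge1$.
\begin{enumerate}
\item[\rm(i)] If $o\ge\max\{Q,c\}$, a pointer machine with query time $Q+\alpha\cdot\out$ has $S\ge 2^{-O(\alpha c)}\,o\,|\mathcal Z|/\beta$.
\item[\rm(ii)] If $o\ge cQ$, an idempotent semigroup structure with query cost $Q$ has $S\ge|\mathcal Z|/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A query in $\mathcal Z$ visits an out-tree with at most $(1+\alpha)\out$ nodes. Mark one node for each reported curve. Order the marked nodes by their first visits in an Euler tour, and form $\lfloor\out/c\rfloor\ge\out/(2c)$ groups of $c$ consecutive ones. The groups span disjoint parts of the tour, so fewer than $\out/(4c)$ of them span more than $8(1+\alpha)c$ steps. Hence at least $o/(4c)$ groups lie in subtrees with at most $\Gamma=8(1+\alpha)c+1$ nodes. Such a subtree is described by its root and two bits per node, and a group in it by one more bit per node. So at most $8^\Gamma S$ groups arise in this way, each from at most $\beta$ queries. Thus $8^\Gamma S\beta\ge o|\mathcal Z|/(4c)$.

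(ii) Each query in $\mathcal Z$ uses a subset with at least $c$ members, and such a subset is used by at most $\beta$ queries.
\end{proof}

\section{Characterizing Fr\'echet distance with few parameters.}\label{sec:views}

Let $\sigma=(w_1,\dots,w_k)$ and $\tau=(v_1,\dots,v_m)$. For a directed segment $pq$ and a point $z$, put
\[
I(pq,z)=\{s\in[0,1]:\norm{p+s(q-p)-z}\le r\}.
\]
The \emph{pattern} of $(pq;z,\tilde z)$ records which of the intervals $I(pq,z)$ and $I(pq,\tilde z)$ are empty, and the order, with ties, of their endpoints and the numbers $0$ and $1$. Let $w$ and $w'$ be two query vertices, not necessarily consecutive. Their \emph{profile} on $\tau$ consists of the patterns of all triples $(ww';v_i,v_{i'})$ and $(v_iv_{i+1};w,w')$.

A profile depends on the $2d+1$ parameters $(w,w',r)$. We first reduce this number to $\theta$. A \emph{view} of dimension $D$ is a semialgebraic map from the query space to $\real^D$ that is a submersion at generic queries. A nonzero polynomial in the coordinates of a view is therefore nonzero at generic queries.

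\begin{lemma}\label{lem:views}
For each pair $w,w'$ of query vertices, there are at most $12$ views of dimension at most $\theta$, which are fixed functions of $(w,w',r)$, with the following property. For every $\tau\in\mathbb{X}^d_m$, there are $O_d(m^2)$ nonzero polynomials of degree $O_d(1)$, each in the coordinates of one view, whose signs determine the profile of $w,w'$ on $\tau$ for generic queries.
\end{lemma}

\begin{proof}
For a triple $(pq;z,\tilde z)$, let $f(s)=\norm{p+s(q-p)-z}^2-r^2$. Let $c$ be the point where $f$ is minimal, and let $a\le b$ be the roots of $f$ if they are real. Define $\tilde f,\tilde c,\tilde a,\tilde b$ likewise for $\tilde z$. The position of a number $s$ relative to $a$ and $b$ is given by the signs of $f(s)$ and $s-c$. The pattern is determined by
\begin{itemize}
\item[(A)] whether $f$ has real roots, the positions of $0$ and $1$ relative to them, and the same for $\tilde f$;
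\item[(B)] the order of the four roots, if they are all real.
\end{itemize}
We express this information by semialgebraic conditions of bounded complexity, each on one view. Quantifier elimination then supplies the polynomials, and we discard those that are identically zero. We record a line by its points with first coordinates $0$ and $1$, and a direction by scaling its first coordinate to $1$. Each map used below is a submersion at generic queries.

\emph{Triples $(ww';v_i,v_{i'})$.}
The roots correspond to the intersections of the line $ww'$ with two spheres. So their existence and order depend only on $r$, the line, and its orientation. The line and $r$ form a view of dimension $2d-1$. The sign of $f(0)$ depends on the view $(w,r)$. The sign of $c$ and the orientation depend on the view $(w'-w,\ip{w}{w'-w})$. Both have dimension $d+1$. The number $1$ is handled symmetrically. All these dimensions are at most $\theta$.

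\emph{Triples $(v_iv_{i+1};w,w')$.}
Part (A) depends on the views $(w,r)$ and $(w',r)$. For (B), let $e=v_{i+1}-v_i$. The sign of $\tilde c-c$ is that of $\ip{w'-w}{e}$. It is nonzero and is available from a view above. By symmetry, assume that $c<\tilde c$. Then $f-\tilde f$ is an increasing linear function. Its root $s^*$ corresponds to the point $z^*$ where the line $v_iv_{i+1}$ crosses the bisector of $w$ and $w'$. Generically $f(s^*)\neq0$, so $f$ and $\tilde f$ have no common root. We have $a\le c<\tilde c\le\tilde b$. Evaluating $f-\tilde f$ at the roots gives
\[
a<\tilde a\iff a<s^*,\qquad b<\tilde b\iff s^*<\tilde b,\qquad b<\tilde a\iff b<s^*<\tilde a .
\]
So it suffices to locate $s^*$ relative to the roots. For this we need the sign of $f(s^*)=\tilde f(s^*)$ and, if it is positive, the signs of $s^*-c$ and $s^*-\tilde c$.

Suppose that $d\ge3$. The last two signs do not involve $r$, so they depend on the view $(w,w')$. With $\mu=(w+w')/2$,
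\[
f(s^*)=\norm{z^*-\mu}^2-\bigl(r^2-\norm{w-w'}^2/4\bigr).
\]
The point $z^*$ is determined by $\mu$ and the direction of $ww'$. These and the expression in parentheses form a view of dimension $d+(d-1)+1=2d$.

Suppose that $d=2$. We use the one-dimensional view $\norm{w-w'}^2-4r^2$. If it is positive, then $[a,b]$ and $[\tilde a,\tilde b]$ are disjoint, and (B) is known. Otherwise, the circles of radius $r$ around $w$ and $w'$ meet in two points $z_+$ and $z_-$, to the left and to the right of $ww'$. We use the six two-dimensional views $z_\pm$, $z_\pm-w$ and $z_\pm-w'$, all defined to be $w$ when the circles do not meet.

The sides of the line $v_iv_{i+1}$ on which $z_+$ and $z_-$ lie, together with the sign of $\ip{w'-w}{e}$, give the order of $z^*,z_+,z_-$ on the bisector. We have $f(s^*)<0$ exactly when $z^*$ is in the middle. Otherwise, let $z\in\{z_+,z_-\}$ be the point nearer to $z^*$, and take any $y\ne z$ on the segment $z^*z$. The point $y$ is outside the disk of radius $r$ around $w$. The line through $y$ with direction $e$ meets this disk, because the parallel lines through $z^*$ and $z$ do. So $y$ is not the point of this line nearest to $w$, and $\ip{y-w}{e}\ne0$. Generically $\ip{z-w}{e}\ne0$ as well. Hence $s^*-c$, which has the sign of $\ip{z^*-w}{e}$, has the sign of $\ip{z-w}{e}$. Likewise, $s^*-\tilde c$ has the sign of $\ip{z-w'}{e}$.
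\end{proof}

The profiles of all pairs of query vertices determine whether $d_F(\sigma,\tau)\le r$. Using all of them would give an exponent of $m$ that is quadratic in $k$, so we select fewer pairs. Partition $[k]$ into consecutive blocks $G_1,\dots,G_h$. Let $R\subseteq[h]$ contain $1$. Put $1^-=1$, and for $x\ge2$ let $x^-$ be the largest member of $R$ that is less than $x$. Define
\[
V_x=G_{x^-}\cup G_x\cup\{\min(k,1+\max G_x)\}.
\]

\begin{lemma}\label{lem:records}
For each such $R$ there is a condition, called being \emph{$R$-close}, such that $d_F(\sigma,\tau)\le r$ if and only if $\tau$ is $R$-close for some $R$. Whether $\tau$ is $R$-close can be decided in $m^{O(k)}$ time from the profiles of the pairs $w_j,w_{j'}$ whose indices lie in a common set $V_x$.
\end{lemma}

\begin{proof}
Parameterize $\tau$ by $[1,m]$, with $v_i$ at $i$. For a sequence $1=i_1\le\dots\le i_k=m-1$, let $[a_j,b_j]=i_j+I(v_{i_j}v_{i_j+1},w_j)$. Call the sequence \emph{admissible} if these intervals are nonempty, $a_1=1$, $b_k=m$, and every edge $w_jw_{j+1}$ contains points, in order, within distance $r$ of $v_{i_j+1},\dots,v_{i_{j+1}}$. Nonempty intervals admit a nondecreasing choice of points exactly when no interval starts after a later one ends. So admissibility is determined by the profiles of consecutive query vertices, and each consecutive pair lies in some $V_x$.

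As in~\cite{AG95,AD18}, $d_F(\sigma,\tau)\le r$ if and only if some admissible sequence satisfies
\begin{equation}\label{eq:mono}
a_{j'}\le b_j\quad\text{for all } j'\le j .
\end{equation}
Indeed, a matching sends the $w_j$ to parameters $1=s_1\le\dots\le s_k=m$, and we can take $i_j=\min(\lfloor s_j\rfloor,m-1)$. Conversely, match $w_j$ to the parameter $\max_{j'\le j}a_{j'}$ for $j<k$, and match $w_k$ to $m$. Match the intermediate vertices of $\tau$ as admissibility allows, and interpolate linearly.

Let $A_x=\max_{j\in G_x}a_j$. We say that $\tau$ is $R$-close if some admissible sequence satisfies the following for every $x$:
\begin{itemize}
\item $a_{j'}\le b_j$ whenever $j\in G_x$, $j'\in G_{x^-}\cup G_x$ and $j'\le j$;
\item $A_x\ge A_{x^-}$ if $x\in R$, and $A_x\le A_{x^-}$ if $x\notin R$.
\end{itemize}
These comparisons can be read from the stated profiles, and there are at most $m^k$ sequences to try. By induction, the second condition gives $A_{x^-}=\max_{y<x}A_y$ for $x\ge2$. The first condition then implies~\eqref{eq:mono}. Conversely, if~\eqref{eq:mono} holds, both conditions hold for $R=\{x:A_x\ge A_y\text{ for all }y<x\}$.
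\end{proof}

\section{Encoding set systems with Fr\'echet balls.}\label{sec:gadgets}

Let $e_1,\dots,e_d$ be the standard basis, and call the line spanned by $e_1$ the \emph{axis}. A \emph{piece} is a polygonal curve from $-4e_1$ to $4e_1$ whose other vertices, the \emph{inner} vertices, have first coordinate in $[-2,2]$. The first and last inner vertices must lie on the axis. We specify a piece by its inner vertices. To \emph{chain} pieces, we translate the $j$th by $8je_1$ and concatenate. The junctions are not needed as vertices, so a chain has two vertices besides the inner ones.

\begin{lemma}\label{lem:chain}
Let $\sigma$ and $\tau$ be the chains of $\sigma_1,\dots,\sigma_p$ and $\tau_1,\dots,\tau_p$, and let $r<2$. Then $d_F(\sigma,\tau)\le r$ if and only if $d_F(\sigma_j,\tau_j)\le r$ for all $j$.
\end{lemma}

\begin{proof}
Matchings of the pieces can be concatenated. Conversely, take a matching of the chains. Hold each moving point at the start of its $j$th piece until it arrives there, and at the end of that piece after it leaves. If both points are held, they are held at the same end, since the ends are $8$ apart in the first coordinate. If just one is held, the first coordinate of the other is within $r<2$ of that end. So the other point is on the axis and within distance $r$ of the held one.
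\end{proof}

Assume that $k\ge13$ and $m\ge2dk$, and put
\begin{equation}\label{eq:K}
\kappa=\lfloor(k-10)/3\rfloor,\qquad K=\kappa\lfloor d/2\rfloor,\qquad \ell=\lfloor m/(dk)\rfloor .
\end{equation}
Then $dk/45\le K\le dk/6$. Our first construction lets a query spell a word of $K$ letters.

\begin{lemma}\label{lem:words}
Consider either of the following set systems.
\begin{enumerate}
\item[\rm(i)] The points are $z\in[\ell]^K$, and the sets are all products $A_1\times\dots\times A_K$ with $A_i\subseteq[\ell]$.
\item[\rm(ii)] The points are $z\in[H]^K$ for an arbitrary $H$, and the sets are all those obtained by prescribing some of the coordinates.
\end{enumerate}
There are $\zeta\in(0,1)$ and chains $\sigma_z$ and $\tau_A$ of $\kappa$ pieces, one for each point $z$ and each set $A$, such that whenever $|r-1|\le\zeta$ we have $d_F(\sigma_z,\tau_A)\le r$ if and only if $z\in A$. The chain $\sigma_z$ has $3\kappa$ inner vertices, and $\tau_A$ has at most $4\kappa+K\ell$.
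\end{lemma}

\begin{proof}
Let $p=4\sum_{i\le d/2}e_{2i}$. Take finitely many points $x\in\real^d$ and finitely many halfspaces $\ip{u}{x}\ge b$ with $\norm u=1$ and $\ip up>0$, such that no point is on a boundary. For a small $\eta>0$, represent $x$ by the piece $(0,p+\eta x,0)$. Represent a halfspace by the vertex $v=p+(1+\eta b)u$, and an intersection of $s$ halfspaces by the piece $(0,p,v_1,\dots,v_s,p,0)$, or by $(0,p,0)$ if $s=0$. We have
\[
\norm{v-(p+\eta x)}=1+\eta\,(b-\ip ux)+O(\eta^2).
\]
For small $\eta$, this is less than $1$ if $x$ is in the halfspace and greater than $1$ otherwise.

If $x$ lies in all $s$ halfspaces, we match the portion $p,v_1,\dots,v_s,p$ to the tip $p+\eta x$, and the Fr\'echet distance is less than $1$. Suppose that $x$ violates the halfspace of $v$. The vertex $v$ is at distance at least $4$ from the axis. Since $\ip up>0$, the point nearest to $v$ on the segment from $0$ to the tip is the tip. So the Fr\'echet distance exceeds $1$. There are finitely many cases, so both inequalities have a common margin $\zeta$.

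Each piece handles $\lfloor d/2\rfloor$ letters. In (i), set $(x_{2i-1},x_{2i})=(z_i,z_i^2)$. The halfspace $x_{2i}-2ax_{2i-1}\ge\frac12-a^2$ says that $(z_i-a)^2\ge\frac12$, so it excludes exactly the letter $a$. In (ii), set $(x_{2i-1},x_{2i})=(z_i,0)$. The two halfspaces $x_{2i}\pm x_{2i-1}\ge\pm a-\frac12$ force $z_i=a$. An unused coordinate is set to zero. We need at most $\ell$ halfspaces per letter, as $\ell\ge2$. Now apply Lemma~\ref{lem:chain}.
\end{proof}

The second construction is responsible for the exponent $\theta$. It uses a curve that steps backward. Let $p=-\frac45e_1$ and $p'=\frac45e_1$. For a unit vector $u\perp e_1$ and a number $|\mu|<\frac43$, put
\[
z=\tfrac35u,\qquad e=e_1+\mu u,\qquad \nu=z-p,\qquad \nu'=z-p'.
\]
The vectors $\nu$ and $\nu'$ have unit length, $\ip\nu e=(4+3\mu)/5>0$, and $\ip{\nu'}e=-(4-3\mu)/5<0$. Fix a small $\varsigma>0$ such that $y_0=z-\varsigma e$ and $y_0'=z+\varsigma e$ satisfy $\norm{y_0-p}<1$ and $\norm{y'_0-p'}<1$. A \emph{zigzag} is a piece $(p,q',q,p')$, and a \emph{bridge} is a piece $(p,y,y',p')$. Let $B(q,r)$ denote a closed ball.

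\begin{lemma}\label{lem:lens}
If $(q,q',y,y',r)$ is close enough to $(p,p',y_0,y_0',1)$, then the zigzag and the bridge have Fr\'echet distance at most $r$ if and only if the segment $yy'$ meets $B(q,r)\cap B(q',r)$.
\end{lemma}

\begin{proof}
If $x\in yy'$ lies in both balls, interpolate between the pairs $(p,p)$, $(p,y)$, $(q',x)$, $(q,x)$, $(p',y')$ and $(p',p')$. Each pair is within distance $r$.

For the converse, consider the open halfspace $\ip{x-z}{\nu'}>0$, which misses $B(p',1)$. It contains $y_0$. It contains $p$, because $\ip\nu{\nu'}=-\frac7{25}$, and it contains the axis to the left of $p$. By compactness, the bridge up to $y$ misses $B(q',r)$. Symmetrically, the bridge from $y'$ on misses $B(q,r)$. Let $x'$ and $x$ be points matched to $q'$ and $q$. Since $q'$ precedes $q$, the points $y,x',x,y'$ lie on the segment in this order. Both $y$ and $x$ are in $B(q,r)$. Hence $x'$ is in both balls.
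\end{proof}

\begin{lemma}\label{lem:poly}
There are linearly independent integer polynomials $\phi_1,\dots,\phi_\theta$ of degree less than $4d$, with $|\phi_i(t)|\le dt^{4d}$ for $t\ge1$, such that the following holds. Write $P_a=\sum_ia_i\phi_i$. Take any $\zeta\in(0,1)$, finitely many vectors $a\in\mathbb Z^\theta$, and finitely many pairs of integers $(t,b)$ with $t\ge1$. There are chains $\sigma_a$ and $\tau_{t,b}$, each with two pieces and eight inner vertices, and radii $r_a$ with $|r_a-1|\le\zeta$, such that
\[
d_F(\sigma_a,\tau_{t,b})\le r_a\iff P_a(t)=b .
\]
If $d\ge3$, then all $r_a$ are $1$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:chain}, it suffices to test $P_a(t)\ge b$ with one piece and $P_a(t)\le b$ with another, using the same radius.

\emph{The case $d\ge3$.}
The query is a zigzag with $q=p+\delta$ and $q'=p'+\delta'$. The input is a bridge with $y=y_0+\gamma u$ and $y'=y_0'+\gamma u$, and $r=1$. As $s$ increases, the point $z+\gamma u+se$ of the bridge leaves $B(q,1)$ at some $s_1$ and enters $B(q',1)$ at some $s_2$. Both crossings are transversal. Up to terms of second order in $(\delta,\delta',\gamma)$,
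\[
s_1=\frac{\ip\nu\delta-\frac35\gamma}{\ip\nu e},\qquad s_2=\frac{\ip{\nu'}{\delta'}-\frac35\gamma}{\ip{\nu'}e}.
\]
The segment meets the intersection of the balls exactly when $s_1\ge s_2$. Let $\lambda=(4+3\mu)/(4-3\mu)$, which can be any positive number. To the same order,
\begin{equation}\label{eq:first}
\ip\nu e\,(s_1-s_2)=\ip\nu\delta+\lambda\ip{\nu'}{\delta'}-\tfrac35(1+\lambda)\gamma .
\end{equation}
Let $Y=\sum_{i=1}^{d-2}t^{2i}$ and define
\[
(\phi_1,\dots,\phi_d)=(1+Y,\ 1-Y,\ 2t,\ \dots,\ 2t^{d-2}),\qquad \phi_{d+i}=t^{2d-3}\phi_i\quad(i\in[d]).
\]
These polynomials are independent because $d-2<\deg Y<2d-3$. This is where $d\ge3$ is used. Also, $\phi_1^2=\phi_2^2+\dots+\phi_d^2$. For the pair $(t,b)$, choose
\[
u=\frac{(0,\phi_2,\dots,\phi_d)}{\phi_1},\qquad \lambda=t^{2d-3},\qquad \gamma=\frac{\eta\,(b-\frac12)}{3(1+\lambda)\phi_1}.
\]
For the vector $a$, choose
\[
\delta=\eta\,\bigl(\tfrac{a_1}4,\tfrac{a_2}3,\dots,\tfrac{a_d}3\bigr),\qquad
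\delta'=\eta\,\bigl(-\tfrac{a_{d+1}}4,\tfrac{a_{d+2}}3,\dots,\tfrac{a_{2d}}3\bigr).
\]
By~\eqref{eq:first}, $\ip\nu e(s_1-s_2)=\eta\,(P_a(t)-b+\frac12)/(5\phi_1(t))+O(\eta^2)$. For small $\eta>0$, this is nonnegative exactly when $P_a(t)\ge b$. The second piece uses $-a$ and $-b$.

\emph{The case $d=2$.}
Let $(\phi_1,\phi_2,\phi_3)=(1,t,t^2)$, $u=e_2$ and $\mu=0$. Now the query is the bridge. Its vertices $y$ and $y'$ have first coordinates $-\varsigma$ and $\varsigma$, and they lie on the line $x_2=\frac35+l_0+l_1x_1$. The input is the zigzag in which $q$ and $q'$ have first coordinates $s-g$ and $s+g$, and second coordinate $\frac35-\sqrt{1-g^2}+\gamma$. The upper corner of the lens $B(q,r)\cap B(q',r)$ has first coordinate $s$ and height
\[
\tfrac35+\gamma+\sqrt{r^2-g^2}-\sqrt{1-g^2}=\tfrac35+\gamma+\frac{r-1}{\sqrt{1-g^2}}+O((r-1)^2).
\]
Suppose that $l_0,l_1,s,\gamma,g-\frac45$ and $r-1$ are small. The two tangents at the corner have slopes close to $\pm\frac43$, while $yy'$ is nearly horizontal and passes close to the corner. So $yy'$ meets the lens exactly when the corner is on or above it.

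The two pieces use the upper and lower signs in
\begin{gather*}
s=\xi t,\qquad \frac1{\sqrt{1-g^2}}=\tfrac53\pm\xi t^2,\qquad \gamma=\eta\xi\,(\tfrac12\mp b),\\
r_a=1+\eta a_3,\qquad l_0=\eta\,(\tfrac53a_3\mp\xi a_1),\qquad l_1=\mp\eta a_2 .
\end{gather*}
The height of the corner above the line is $\eta\xi\,\bigl(\frac12\pm(P_a(t)-b)\bigr)+O(\eta^2)$. Choose $\xi>0$ small enough for Lemma~\ref{lem:lens} to apply, and then choose $\eta>0$ sufficiently small.
\end{proof}

We can chain the curves of Lemmas~\ref{lem:words} and~\ref{lem:poly}, taking $\zeta$ from the former. A query then reports a curve exactly when both tests succeed. The query curves have $10+3\kappa\le k$ vertices, and the input curves have at most $10+4\kappa+K\ell\le dk+m/6\le m$. If a construction has fewer than $n$ input curves, we add distant curves that are never reported.

\section{Applications.}

\subsection{Range searching and nearest neighbor.}\label{sec:upper}

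A \emph{stage} assigns to each input curve at most $M$ polynomials, each in the coordinates of some view. For $\varrho\ge2$ and $D\ge1$, the stage is \emph{$(\varrho,D)$-divisible} if the following holds for every list of $N$ of its polynomials. The generic queries can be partitioned into at most $\varrho^D$ regions, and on each region all but at most $N/\varrho$ members of the list have constant sign.

Applying this recursively to the exceptional members gives a \emph{division tree}. It has at most $\varrho^{iD}$ nodes at depth $i$. Each of them has a \emph{conflict list} of at most $N/\varrho^i$ polynomials, and the other signs are the same for all queries that reach the node. The multilevel structure below passes a curve to the next level only when all its $M$ signs are known. Thus the number of levels does not depend on $M$.

\begin{lemma}\label{lem:multi}
Suppose that whether a generic query accepts a curve is determined by the signs of the curve's polynomials in $h$ stages, each $(\varrho,D)$-divisible. For every integer $t\ge1$, there is a structure with at most
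\[
(3t+3)^h\bigl(\varrho^{2h+t}M^hn^{1+h/t}\bigr)^D
\]
tree nodes and list entries, in which a generic query finds at most $2^{t+h}$ stored lists that partition the accepted curves. The query visits $O(h2^{t+h}(t+\log(nM)))$ tree nodes.
\end{lemma}

\begin{proof}
Let $\Lambda$ and $M'$ be the least powers of $\varrho$ that exceed $n^{1/t}$ and $M$. We define a structure of type $(j,u)$, where $0\le u\le t$, for at most $\Lambda^u$ curves whose signs are known in all but the last $j$ stages. The whole structure has type $(h,t)$. For $j=0$, we store the list of accepted curves.

For $j\ge1$, build a division tree for the polynomials of these curves in the next stage. For $i\in[u+1]$, call the depth $\log_\varrho(M'\Lambda^i)$ the $i$th \emph{checkpoint}. It has at most $(M'\Lambda^i)^D$ nodes, whose conflict lists have size at most $\Lambda^{u-i}$. The lists at the last checkpoint are empty, and the tree ends there. A curve is \emph{resolved} at a node if none of its polynomials is in the conflict list. To each node at checkpoint $i$, attach a structure of type $(j-1,u-i+1)$ for the curves that are resolved there but not at an earlier checkpoint on the same path. There are at most $\Lambda^{u-i+1}$ such curves.

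A query descends the tree and searches the structures attached to its path. Each curve belongs to exactly one of them. The lists reached correspond to nonincreasing sequences of $h$ integers in $[0,t]$, so there are at most $\binom{t+h}h\le2^{t+h}$ of them. At most $h2^{t+h}$ trees are descended, each of depth $O(t+\log(nM))$.

Let $S(j,u)$ be the largest size of a structure of type $(j,u)$. Then $S(0,u)\le\Lambda^{uD}$ and
\[
S(j,u)\le\sum_{i=1}^{u+1}(M'\Lambda^i)^D\bigl(2+S(j-1,u-i+1)\bigr).
\]
Induction gives $S(j,u)\le\bigl((3t+3)(M'\Lambda)^D\bigr)^j\Lambda^{uD}$. Finally, $M'\le\varrho M$ and $\Lambda\le\varrho n^{1/t}$.
\end{proof}

Fix $d$, $k$ and a small $\eps'>0$. Apply Lemma~\ref{lem:records} with blocks of size one. For each $R$, this selects at most $3k$ pairs of query vertices. We make one stage for each view of each pair in Lemma~\ref{lem:views}. So there are $h\le36k$ stages, and $M=O(m^2)$.

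Apply Theorem~\ref{thm:guth} in the coordinates of a view, with $E=O(\varrho)$. By Theorem~\ref{thm:warren}, this gives $O(\varrho^\theta)$ regions. Hence every stage is $(\varrho,\theta+\eps')$-divisible for a sufficiently large constant $\varrho$. The regions have bounded complexity, also as subsets of the query space, so a tree node takes constant space and time. With $t=\lceil h/\eps'\rceil$, Lemma~\ref{lem:multi} gives a structure of size $O(n^{(1+\eps')(\theta+\eps')}m^{O(dk)})$.

We build such a structure for each of the $2^{k-1}$ sets $R$. In $O(\log(nm))$ time, a query obtains $O(1)$ lists whose union is the answer. A curve occurs at most $2^{k-1}$ times in them, and repetitions are suppressed by marking. During construction, a node takes expected time linear in its conflict list. Carrying the signs along and testing $R$-closeness contribute a further factor $m^{O(k)}$.

For a nearest neighbor, we use parametric search~\cite{Meg83}. The search for the lists decides whether a range is empty by $O(\log(nm))$ sign tests of polynomials of bounded degree in $(\sigma,r)$. Let $r^*$ be the nearest neighbor distance. After testing $r=0$, simulate this search with $r$ unknown, maintaining an interval $(r_1,r_2]$ that contains $r^*$. At each test, compute the roots of the polynomial in $r$, unless it is identically zero. Run an emptiness query at each root in the interval, and shrink the interval until the sign is constant on its interior. At the end, the answer is constant on $(r_1,r_2)$, so $r^*=r_2$. Any curve in a list for $(\sigma,r^*)$ is a nearest neighbor.

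\begin{theorem}\label{thm:upper}
Fix $d\ge2$, $k\ge2$ and $\eps>0$. Any $n$ curves in $\mathbb{X}^d_m$ can be preprocessed, in $O(n^{\theta+\eps}m^{O(dk)})$ space and expected time, for the following queries. Given $\sigma\in\mathbb{X}^d_k$ and $r\ge0$, the curves within Fr\'echet distance $r$ of $\sigma$ are reported in $O(\log(nm)+\out)$ time. Given $\sigma$, a nearest neighbor and its distance are found in $O(\log^2(nm))$ time.
\end{theorem}

The structure consists of trees and linked lists, so it fits the pointer machine model.

\subsection{A lower bound for pointer machines.}\label{sec:lower}

Let $K$ and $\ell$ be as in~\eqref{eq:K}. A \emph{base system} has at most $n$ items and a set $\mathcal B$ of base queries. Each base query accepts exactly $L$ items, and no two accept $4d$ common items. We use two base systems.

In the \emph{trivial system}, a single base query accepts all items, and $L=n$. It needs no pieces, and we take $r=1$. In the \emph{polynomial system}, $L$ is a parameter and
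\[
H=\bigl\lfloor n/(5d^2L^{4d+1})\bigr\rfloor
\]
must be positive. The base queries are the vectors $a\in[H]^\theta$. The items are the integer pairs $(t,b)$ with $t\in[L]$ and $|b|\le2d^2HL^{4d}$, of which there are at most $n$. The vector $a$ accepts $(t,b)$ if $P_a(t)=b$. It accepts one item for each $t$, and distinct polynomials $P_a$ agree at fewer than $4d$ values of $t$. Lemma~\ref{lem:poly} realizes this system by curves.

\begin{lemma}\label{lem:random}
Take either base system and a number $\lambda\ge2$ with $L\ge16\lambda$. Let $c=4d+\lceil K\log_\lambda\ell\rceil$ and $x=\lceil c\log n+\log K\rceil+3$. There are $n$ curves in $\mathbb{X}^d_m$ that have a $(c,x^K,L/(2\lambda))$-family of at least $|\mathcal B|\ell^K/2$ queries.
\end{lemma}

\begin{proof}
Give each item a random product $A_1\times\dots\times A_K$ by putting each letter of $[\ell]$ in each $A_i$ independently with probability $\lambda^{-1/K}$. A query is a base query together with a word $z\in[\ell]^K$. By Section~\ref{sec:gadgets}, we can arrange that it reports exactly the accepted items whose products contain $z$.

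The output size of a query is binomial with mean $L/\lambda\ge16$. By Chebyshev's inequality, it is less than $L/(2\lambda)$ with probability at most $1/4$. By Markov's inequality, with probability at least $1/2$, at least half of the queries have output size $L/(2\lambda)$ or more.

Fix $c$ items and a position $i$. A letter belongs to all their sets $A_i$ with probability $\lambda^{-c/K}\le1/\ell$. So they share $x$ or more letters in that position with probability at most $\binom\ell x\ell^{-x}\le2^{1-x}$. The union bound over all choices is at most $n^cK2^{1-x}\le1/4$. If none of these events occurs, any $c$ items have at most one common base query and at most $x^K$ common words. Both requirements hold together with positive probability.
\end{proof}

Fix $d$, $k$, $\alpha$ and $\eps$. Choose the constant $\lambda$ so large that the factor $2^{O(\alpha c)}$ in Lemma~\ref{lem:count}(i) is $O(m^{\eps/4})$. Then $c=O(\log m)$ and $x^K=O(m^{\eps/4}\log^Kn)$. Let
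\[
L_0=\lceil2\lambda\max\{Q,c,8\}\rceil=O(Q+\log m).
\]
For either base system with $L\ge L_0$, Lemmas~\ref{lem:count}(i) and~\ref{lem:random} give
\begin{equation}\label{eq:pm}
S=\Omega\bigl(L\,|\mathcal B|\,m^{K-\eps/2}/\log^Kn\bigr).
\end{equation}
If $Q+\log m\le\delta n$ for a small enough constant $\delta$, then $n\ge L_0$, and the trivial system has $L|\mathcal B|=n$. Now consider the polynomial system with $L=L_0$. If $H\ge1$, then
\[
|\mathcal B|=H^\theta=\Omega\bigl(n^\theta/(Q\log m)^{9d^2}\bigr),
\]
because $\theta(4d+1)\le9d^2$. If $H=0$, then $n^\theta/(Q\log m)^{9d^2}=O(1)$, and the trivial system gives at least as good a bound. We take the better system in~\eqref{eq:pm} and absorb the powers of $\log m$ into $m^{\eps/2}$.

\begin{theorem}\label{thm:lower}
Fix $d\ge2$, $k\ge13$, $\alpha\ge1$ and $\eps>0$, and let $K=\lfloor d/2\rfloor\lfloor(k-10)/3\rfloor$. There is a $\delta>0$ such that the following holds whenever $m\ge2dk$, $Q\ge1$ and $Q+\log m\le\delta n$. For some $n$ curves in $\mathbb{X}^d_m$, every pointer machine that answers Fr\'echet range queries with curves in $\mathbb{X}^d_k$ in time $Q+\alpha\cdot\out$ has size
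\[
\Omega\left(\Bigl(n+\frac{n^\theta}{Q^{9d^2}}\Bigr)\cdot\frac{m^{K-\eps}}{\log^Kn}\right).
\]
If $d\ge3$, it is enough that the queries with $r=1$ are answered.
\end{theorem}

The first term has a counterpart among the upper bounds. Split the input into groups of $b$ curves and apply Theorem~\ref{thm:upper} to each. This gives query time $O((n/b)\log(bm)+\out)$ with $O(nb^{\theta-1+\eps}m^{O(dk)})$ space. So $m^{O(dk)}$ space per curve is already enough to improve on a linear scan by a factor that grows with $m$, provided that $n\ge\log^2m$.

\subsection{Long query curves.}

We now let $k$ grow and work in the idempotent semigroup model. Assume that
\begin{equation}\label{eq:range}
k\ge13,\qquad m\ge(k\log n)^C,\qquad k\log m\le Q\le n^{1/C},
\end{equation}
where $C$ is sufficiently large in terms of $d$. In particular, $m\ge2dk$ and $Q\ge dk$.

\vspace{6pt}
\noindent{\bf Upper bound.}
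Let $h_0=\min\{k,\lfloor\frac13\log Q\rfloor\}$ and $g=\lceil k/h_0\rceil$. Partition $[k]$ into $h=\lceil k/g\rceil\le h_0$ blocks of size at most $g$. Then $gh\le2k$ and $g=O(1+k/\log Q)$. For each set $R$ in Lemma~\ref{lem:records}, we make one stage for each $V_x$. It contains the polynomials for all pairs in $V_x$. This time the polynomials for a pair $w,w'$ are written in the single view $(w,w',r)$, which is possible by quantifier elimination. A stage has at most $9k^2$ views, it involves at most $\omega=(2g+1)d+1$ coordinates of the query, and $M\le m^5$.

To divide a stage, apply Theorem~\ref{thm:guth} in each view with a degree $E=O_d(\varrho)$ that shrinks its list by the factor $\varrho$. A region is the set of queries whose views lie in prescribed components. Every nonempty region contains a component of the complement of the zero set of the product of the partitioning polynomials. This product has degree at most $9k^2E$ in $\omega$ variables. By Theorem~\ref{thm:warren}, there are at most $6(18k^2E)^\omega$ regions. For $\varrho=C'k^2$ with a suitable $C'=C'(d)$, this is at most $\varrho^{2\omega}$. So the stage is $(\varrho,2\omega)$-divisible, and $\varrho\le m$.

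Apply Lemma~\ref{lem:multi} with $t=h$ for every $R$. An answer is then a union of at most $2^h\cdot2^{2h}\le Q$ lists. The total size is at most
\[
2^h(3h+3)^h\bigl(\varrho^{3h}M^hn^2\bigr)^{2\omega}=m^{O(dgh)}n^{O(dg)}=m^{O(dk)}n^{O(d+dk/\log Q)}.
\]
The lists can also be found efficiently. At a tree node, locate the query in each view using the descriptions of Theorem~\ref{thm:warren}, and look up the resulting tuple in a trie. This takes $k^{O_d(1)}$ time and multiplies the space by $k^{O_d(1)}\le m^k$.

\vspace{6pt}
\noindent{\bf Lower bound.}
We apply Lemma~\ref{lem:count}(ii) to three inputs.

First, use Lemma~\ref{lem:random} with the trivial system and $\lambda=2$. Here $c=O(dk\log m)=O(dQ)$. By~\eqref{eq:range}, $n/4\ge cQ$ and $\ell/x\ge\sqrt m$. Hence $S\ge\frac12m^{K/2}=m^{\Omega(dk)}$.

Second, use the polynomial system alone, with $L=4dQ$. Its base queries form a $(4d,1,L)$-family, and $H\ge\sqrt n$ by~\eqref{eq:range}. Hence $S\ge n^{\theta/2}=n^{\Omega(d)}$.

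Third, let $L=(K+1)Q\le Q^2$ and $s=2\lceil\log L\rceil$. If $s>K$, then $dk/\log Q=O(1)$ and the second bound suffices. Otherwise, let $c=\lfloor2K/s\rfloor+1\le K+1$, and choose independent random $s$-element sets $J_1,\dots,J_L\subseteq[K]$. Each lies in a given set of size at most $K/2$ with probability at most $2^{-s}$. So the probability that some $c$ of them have a union of size at most $K/2$ is at most
\[
2^KL^c2^{-sc}\le2^{K-sc/2}<1 .
\]
Fix a choice for which this does not happen. Let $H=\lfloor(n/L)^{1/s}\rfloor$, so that $H^s\ge n/(2^sL)\ge n/(4L^3)\ge\sqrt n$. For every $i\in[L]$ and $y\in[H]^{J_i}$, take the curve that Lemma~\ref{lem:words}(ii) assigns to the set of words that agree with $y$ on $J_i$. There are $LH^s\le n$ such curves.

Each of the $H^K$ words reports one curve for each $i$, which makes $L\ge cQ$ curves. Any $c$ curves that are reported together have distinct indices $i$, so they prescribe more than $K/2$ letters. The words therefore form a $(c,H^{K/2},L)$-family, and
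\[
S\ge H^{K/2}\ge n^{K/(4s)}=n^{\Omega(dk/\log Q)} .
\]
The largest of the three bounds is at least their geometric mean.

\begin{theorem}\label{thm:tradeoff}
For every $d\ge2$, there is a constant $C$ such that the following holds for $k\ge13$, $m\ge(k\log n)^C$ and $k\log m\le Q\le n^{1/C}$. In the idempotent semigroup model, the optimal worst-case space for Fr\'echet range searching among $n$ curves in $\mathbb{X}^d_m$, with query curves in $\mathbb{X}^d_k$ and query cost $Q$, is
\[
m^{\Theta(dk)}\cdot n^{\Theta(d+dk/\log Q)} .
\]
Within the same space bound, the $Q$ subsets for a query can be found in $Q\,k^{O_d(1)}\log(nm)$ time.
\end{theorem}

\section{Conclusion.}

A Fr\'echet query has $dk+1$ parameters, but no single test needs more than $\theta$ of them. For fixed $k\ge13$ and polylogarithmic reporting time on a pointer machine, $\theta$ is the optimal exponent of the number of curves. The optimal exponent of their size is proportional to the total number of parameters.

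Several questions remain. We have determined the exponent of $m$ only up to a constant factor. The exponent of $Q$ in Theorem~\ref{thm:lower} is not optimized, so the best query time for space nearly linear in $n$ is not settled. Our lower bounds allow coordinates of arbitrary precision and are specific to the two models of Section~\ref{sec:pre}. They do not apply to the cell probe model, to finding a single nearest neighbor, or to a distance oracle for one curve. In particular, we do not know whether the exponent $\theta$ in Theorem~\ref{thm:upper} is necessary for nearest neighbor search.

\end{document}
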